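# A Decoupling Approach to Linear Contextual Bandits with Noise of Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-armed linear contextual bandits in dimension $d$, with arbitrary oblivious contexts and with noise that depends on the arm and is correlated over time. Existing strategies for this setting take a mixing rate as an input, and their guarantees become vacuous when mixing is slow. We only constrain sums of noise terms along *fixed* sequences of actions. If these sums are $\sigma$-sub-Gaussian, we obtain an expected pseudo-regret of $\widetilde{\mathcal O}\bigl(\sigma\sqrt{\min\{K,d\}\,dT}\bigr)$ without knowing $\sigma$. For a bounded number of arms, this is minimax optimal in $(\sigma,d,T)$ up to logarithmic factors. It also yields the optimal exponent of $T$ under every polynomial mixing rate. Second, we show that no mixing is needed at all: a bound on the second moments of these sums suffices, at the price of a factor $\sqrt d$. The main tool is to let rewards influence actions only through blurred statistics issued at the end of stages.

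## 1. Introduction and Related Works

This article deals with linear contextual bandits whose noise terms are correlated over time and vary from one arm to another. We first recall where the classic theory needs independence, and then turn to the closest work, by Abélès et al. (2025).

The analyses of LinUCB and its relatives (Auer, 2002; Chu et al., 2011; Abbasi-Yadkori et al., 2011) assume that the noise is centered given the past. This assumption makes sums of noise terms concentrate, and it is preserved when actions are picked adaptively. Dependent noise often keeps the first property and loses the second. Indeed, past rewards carry information on future noise, so the learner's own choices bias the data it collects (Grünewälder and Khaleghi, 2019).

**Motivation.** Trends, weather and economic conditions move the observed performance of each action for long periods, and they do not move all actions alike. A learner interested in the long-run value of the actions should not mistake such fluctuations for signal. It usually does not know how long they last.

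**Specific literature review.** Without contexts, mixing rewards were studied by Audiffren and Ralaivola (2014), Grünewälder and Khaleghi (2019), and Zadorozhnyi et al. (2019). When conditional means at lag $n$ decay as $n^{-\alpha}$ for a known $\alpha$, the latter obtain the nearly optimal rate $\sqrt{KT}+T^{1-\alpha}$. Khaleghi (2024) treats linear bandits on the unit ball under a known exponential mixing rate. Buyukkalayci et al. (2026) and Shen et al. (2026) consider contexts generated by dependent stochastic processes.

For arbitrary changing action sets, the best result we know of is by Abélès et al. (2025). They run LinUCB with a delay tuned to the mixing rate. The regret is of order $\tau d\sqrt T$ under geometric mixing with time constant $\tau$, and of order $d\,T^{(3+\alpha)/(2+2\alpha)}$ under polynomial mixing. As they point out, the second bound is trivial for $\alpha\le1$. Their noise is common to all arms, but the delay argument does not rely on this. Bounded common noise can in fact be cancelled by randomization, whatever its dependence (Krishnamurthy et al., 2018), so the real difficulty is arm-dependent noise.

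Three questions thus remain open. What is the optimal rate under mixing? Can it be reached without knowing the mixing coefficients? Is mixing necessary in the first place?

### Main Contributions; Comparison to Abélès et al. (2025)

The table summarizes our answers, up to logarithmic factors and with $m=\min\{K,d\}$.

| Noise | Abélès et al. (dependence known) | This article (dependence unknown) | Lower bound ($K=2$) |
|---|---|---|---|
| Geometric mixing | $\tau d\sqrt T$ | $\sqrt{\tau\, m d\,T}$ | $\sqrt{\tau d\,T}$ |
| Polynomial mixing | $d\,T^{\frac{3+\alpha}{2+2\alpha}}$ | $\sqrt{md}\;T^{\max\{1/2,\,1-\alpha\}}$ | $T^{\max\{1/2,\,1-\alpha\}}$ |
| Second moments only | none | $\sigma d\sqrt{mT}$ | $\sigma\sqrt{dT}$ |

**Contribution 1: Optimal and adaptive rates under mixing.** A single strategy, given no information on the dependence, achieves the first two lines. In particular, the $\sqrt T$ rate holds as soon as $\alpha\ge1/2$, and the regret is sublinear for all $\alpha>0$.

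**Contribution 2: No mixing at all.** With another tuning, the same strategy achieves a $\sqrt T$ expected regret when the noise is merely uncorrelated, even if its whole future is determined by a few initial terms. We also show that this guarantee cannot be extended to general finite classes of reward functions.

**Origin of the method.** Our starting point is an idea of Li and Stoltz (2026), who study contexts and rewards driven by a hidden Markov chain. They let rewards act on decisions only through statistics computed at the end of stages. They show that these statistics barely change the posterior distribution of the hidden state, and then control the non-martingale sums in $\mathbb L^2$-norm.

We apply this scheme with the *entire noise array* in the role of the hidden state. Closeness of the posteriors came in their case from the forgetting property of the chain. No such property is available here, so we enforce closeness by blurring the stage statistics. Neither model contains the other, since their contexts are correlated with the hidden state.

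### Outline

Section 2 presents the setting and Section 3 the strategy. Section 4 states the regret bounds and sketches their proofs, which are given in full in Appendices A–C. Section 5 contains the lower bounds.

## 2. Setting, Notation, and Regret Definitions

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, $\|\cdot\|$ for the Euclidean norm, and $\|u\|_G=\sqrt{u^\top Gu}$. The horizon $T\ge2$ is known, and
$$m=\min\{K,d\},\qquad L=\lfloor\log_2T\rfloor+1,\qquad \Gamma=d\ln(1+T/d).$$
Note that $2\le L\le T<2^L$ and $\Gamma\ge1$.

### 2.1. Learning Protocol and Noise Models

Features $\varphi_t(a)\in\mathbb R^d$, for $t\in[T]$ and $a\in[K]$, are fixed in advance but otherwise arbitrary. The rewards are
$$r_t(a)=\varphi_t(a)^\top\theta^\star+\eta_t(a),$$
where the array $\eta=(\eta_t(a))_{t,a}$ is drawn before the game, independently of the learner's randomization. At round $t$, the learner sees the features $\varphi_t(\cdot)$, picks an arm $a_t$, and observes only $r_t(a_t)$.

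**Assumption 2.1 (scale).** We have $\|\varphi_t(a)\|\le1$ and $\|\theta^\star\|\le1$. The variable $r_{\max}=\max_{t,a}|r_t(a)|$ satisfies $\mathbb E[r_{\max}^2]\le1$.

Other known bounds on $\|\theta^\star\|$ and $\mathbb E[r_{\max}^2]$ are handled by dividing the rewards by a constant. We consider two noise models, each with an *unknown* parameter $\sigma\ge1$.

**Assumption 2.2 (sub-Gaussian sums).** For all deterministic $(b_t)\in[K]^T$ and $c\in\mathbb R^T$,
$$\mathbb E\Bigl[\exp\Bigl(\sum_{t}c_t\,\eta_t(b_t)\Bigr)\Bigr]\le \exp\bigl(\sigma^2\|c\|^2/2\bigr).$$

**Assumption 2.3 (second moments of sums).** For all deterministic $(b_t)\in[K]^T$ and $c\in\mathbb R^T$,
$$\mathbb E\Bigl[\Bigl(\sum_{t}c_t\,\eta_t(b_t)\Bigr)^2\Bigr]\le\sigma^2\|c\|^2 .$$

The second assumption is the weaker one. It holds with $\sigma^2=\max\{1,\gamma_0+2\sum_{n=1}^{T-1}\gamma_n\}$ whenever $|\mathbb E[\eta_s(a)\eta_t(b)]|\le\gamma_{|t-s|}$ for all $s,t,a,b$.

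Neither assumption extends to adaptively chosen actions. For instance, $T$ pairwise independent signs can be generated from the first $\mathcal O(\ln T)$ of them. A learner that pulls an arm exactly when its sign is negative then collects a noise sum of order $-T$.

### 2.2. The Mixing Model by Abélès et al. (2025)

We state their condition for arm-dependent noise, keeping only the part we need.

**Assumption 2.4 (mixing).** The $\eta_t(a)$ are centered and adapted to a filtration $(\mathcal F_t)$, which is trivial for $t\le0$. For all $t,a$ and all $n\ge1$,
$$\bigl|\mathbb E[\eta_t(a)\mid\mathcal F_{t-n}]\bigr|\le\psi_n .$$
Moreover, $\eta_t(a)-\mathbb E[\eta_t(a)\mid\mathcal F_{t-1}]$ is $1$-sub-Gaussian conditionally on $\mathcal F_{t-1}$.

The last requirement is automatic for rewards in $[-1,1]$. For the unbounded common noise of Abélès et al. (2025), $\mathbb E[r_{\max}^2]=\mathcal O(\ln T)$, so that Assumption 2.1 costs only a logarithmic factor. Appendix D proves the following lemma.

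**Lemma 2.5.** *Assumption 2.4 implies Assumption 2.2 with $\sigma=1+\sum_{i=1}^L2^{i/2}\,\psi_{2^{i-1}}$.*

### 2.3. Two Notions of Regret

Like Zadorozhnyi et al. (2019) and Abélès et al. (2025), we control the pseudo-regret
$$R_T=\sum_{t=1}^T\Bigl(\max_{a\in[K]}\varphi_t(a)^\top\theta^\star-\varphi_t(a_t)^\top\theta^\star\Bigr).$$

One could instead compare the realized rewards $r_t(a_t)$ to those of the arms with the best means. That is a different problem. For bounded rewards and centered noise, it is solved regardless of the dependence by running Exp4 (Auer et al., 2002) on a net of parameters. Such a guarantee does not bound $R_T$, because a learner may compensate for pulling bad arms by timing the noise. The pseudo-regret is the relevant criterion when the observations are short-term proxies of the outcome of interest; see the discussion by Zadorozhnyi et al. (2019).

## 3. Algorithm: Layered Elimination on Blurred Stage Statistics

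### 3.1. Ingredients

**Stages.** Let $\ell_t$ be the largest power of $2$ dividing $t$. The stage ending at round $t$ is $I_t=\{t-\ell_t+1,\dots,t\}$. Set $\mathcal D(0)=\emptyset$ and $\mathcal D(t)=\{t\}\cup\mathcal D(t-\ell_t)$. We use two facts:

- the stages $(I_s)_{s\in\mathcal D(t)}$ partition $[t]$, and there are at most $L$ of them;
- each round belongs to at most $L$ stages, as stages of equal length are disjoint.

**Blurring.** Each stage statistic is perturbed by a Gaussian vector. Noisy sums over dyadic intervals come from differential privacy (Dwork et al., 2010; Chan et al., 2011; Shariff and Sheffet, 2018). Using noise to limit the effects of adaptivity comes from adaptive data analysis (Russo and Zou, 2016; Bassily and Freund, 2016). Our perturbation is shaped by the current Gram matrix. This is why the information leaked by all $T$ stages is governed by a log-determinant.

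**Layers.** The right amount of blur depends on $\sigma$. We therefore run $L$ layers. Layer $j$ uses a blur proportional to $2^j$, is played with probability $2^{-j}$, and restricts the arms available to the layers below it. Lykouris et al. (2018) introduced this arrangement to handle unknown amounts of corruption.

**Designs.** By the theorem of Kiefer and Wolfowitz (1960), every non-empty $A\subseteq[K]$ carries a probability distribution $\pi$ such that
$$\forall a\in A,\qquad \varphi_t(a)\varphi_t(a)^\top\preceq m\,V,\qquad\text{where}\quad V=\sum_{b\in A}\pi(b)\,\varphi_t(b)\varphi_t(b)^\top .\tag{1}$$
When $K\le d$, the uniform distribution works. We fix a deterministic rule for choosing $\pi$.

### 3.2. Statement of the Strategy

> **Box A: Layered elimination on blurred stage statistics**
>
> **Input:** blur level $\beta\ge1$.
>
> **Initialization:** $v_j=2^j\beta$ and $G_0^j=\mathrm{Id}$ for $j\in[L]$.
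>
> **For** rounds $t=1,\dots,T$, **the learner:**
>
> 1. Observes the features, sets $A_t^L=[K]$, and for $j=L,L-1,\dots,1$:
>    - computes a design $\pi_t^j$ on $A_t^j$, with matrix $V_t^j$ as in (1);
>    - sets $G_t^j=G_{t-1}^j+V_t^j$ and $N_t^j=\sqrt{\operatorname{tr}\bigl((G_t^j)^{-1}V_t^j\bigr)}$;
>    - sets $\hat\theta_t^j=(G_t^j)^{-1}\sum_{s\in\mathcal D(t-1)}Z_s^j$ and $\varepsilon_t^j=5L\sqrt m\,v_j\bigl(N_t^j+\sqrt{\Gamma/T}\bigr)$;
>    - keeps $A_t^{j-1}=\bigl\{a\in A_t^j:\ \varphi_t(a)^\top\hat\theta_t^j\ge\max_{b\in A_t^j}\varphi_t(b)^\top\hat\theta_t^j-2\varepsilon_t^j\bigr\}$.
> 2. Draws $j_t$, equal to $j\in[L]$ with probability $2^{-j}$ and to $0$ with probability $2^{-L}$.
> 3. Draws $a_t\sim\pi_t^{j_t}$, where $\pi_t^0$ is uniform on $A_t^0$, and observes $r_t(a_t)$.
> 4. For each $j\in[L]$, draws a fresh $g_t^j\sim\mathcal N(0,\mathrm{Id})$ and sets
> $$y_t^j=2^j\,\mathbf 1_{\{j_t=j\}}\,r_t(a_t)\,\varphi_t(a_t),\qquad Z_t^j=\sum_{s\in I_t}y_s^j+v_j\,(G_t^j)^{1/2}g_t^j .$$

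## 4. Regret Bounds

### 4.1. Regret Bound for Sub-Gaussian Sums

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, the strategy of Box A with $\beta=4\sqrt L$ satisfies*
$$\mathbb E[R_T]\le440\,(\sigma+L)\,L^{3/2}\sqrt{m\,\Gamma\,T}=\widetilde{\mathcal O}\bigl(\sigma\sqrt{m\,d\,T}\bigr).$$

The parameter of Lemma 2.5 is $\mathcal O(\sqrt\tau)$ when $\psi_n=\mathcal O(e^{-n/\tau})$ with $\tau\ge1$. It is $\mathcal O\bigl(L\,T^{(1/2-\alpha)_+}\bigr)$ when $\psi_n=\mathcal O(n^{-\alpha})$. This gives the following.

**Corollary 4.2.** *Under Assumptions 2.1 and 2.4, the same strategy has an expected pseudo-regret of $\widetilde{\mathcal O}(\sqrt{\tau mdT})$ in the first case and of $\widetilde{\mathcal O}\bigl(\sqrt{md}\;T^{\max\{1/2,1-\alpha\}}\bigr)$ in the second.*

**Comparison to Abélès et al. (2025).** First, the tuning involves neither $\tau$ nor $\alpha$. Second, the factor $\tau$ becomes $\sqrt\tau$. Third, the exponent of $T$ is strictly smaller for every $\alpha>0$; for $\alpha\in[1/2,1]$, a trivial bound becomes $\sqrt T$. Fourth, the factor $d$ becomes $\sqrt d$ for a bounded number of arms. On the other hand, their bounds hold with high probability, while ours hold in expectation.

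### 4.2. Regret Bound under Second Moments Only

**Theorem 4.3.** *Under Assumptions 2.1 and 2.3, the strategy of Box A with $\beta=2L\sqrt\Gamma$ satisfies*
$$\mathbb E[R_T]\le640\,(\sigma+L)\,L^2\,\Gamma\sqrt{mT}=\widetilde{\mathcal O}\bigl(\sigma\,d\sqrt{mT}\bigr).$$

An $\mathbb L^2$ argument only gives confidence widths of order $1/\sqrt\delta$ at risk $\delta$. With a single risk level, balancing $\sqrt{T/\delta}$ against $\delta T$ would lead to $T^{2/3}$ at best. The layers avoid this loss, because the damage done by a failing layer is capped by the layers above it.

### 4.3. Proof Sketch for Theorems 4.1 and 4.3

**An ideal world.** We compare the actual law $\mathbb P$ to a law $\mathbb Q$ under which each $Z_t^j$ equals its noiseless value plus the Gaussian blur. Under $\mathbb Q$, the designs are independent of $\eta$, so that the assumptions on fixed sequences apply. The discrepancy between the two laws is measured by the *leak* $Y^j$ of each layer. This is the sum of its squared stage errors, in units of the blur.

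**Small leaks in the ideal world.** A log-determinant argument gives $\mathbb E_{\mathbb Q}[Y^j]\le2L\Gamma(\sigma^2+2^j)/v_j^2$. This holds however the designs react to the statistics.

**Back to the actual world.** Under Assumption 2.3, we stop the process just before the total leak of the layers $j\ge k$ exceeds $1/L$. Until then, $\mathbb P$ and $\mathbb Q$ are comparable. These layers therefore fail with probability $\mathcal O(\sigma^24^{-k}+2^{-k})$. If layer $k$ is the highest one to fail, the cost is of order $2^k\sqrt T$, and summing over $k$ gives $(\sigma+L)\sqrt T$.

Under Assumption 2.2, a leak of order $d$ is affordable. The leaks determine $\mathrm{KL}(\mathbb P,\mathbb Q)$, which in turn bounds the leaks. This loop is a contraction on the layers with $2^j\ge\sigma$.

## 5. Lower Bounds

Both results are proved in Appendix E.

**Theorem 5.1.** *Let $K=2$, let $\lambda\in(0,1]$, and let $\tau\ge1$ be an integer with $\tau d^2\le T$. For every strategy, there is an instance with rewards in $[-1,1]$ such that*
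$$\mathbb E[R_T]\ge\lambda\sqrt{\tau d\,T}/23 .$$
*The instance satisfies Assumption 2.1, Assumptions 2.2 and 2.3 with $\sigma=\sqrt\tau$, and Assumption 2.4 with $\psi_n=2\lambda\,\mathbf 1_{\{n<\tau\}}$.*

The last column of the table of Section 1 follows:

- The choice $\lambda=1$ shows that Theorem 4.1 is optimal in $(\sigma,d,T)$ for bounded $K$ and $\sigma d\le\sqrt T$, and that Theorem 4.3 is optimal in $(\sigma,T)$.
- The choice $\lambda=1/(2e)$ gives $\psi_n\le e^{-n/\tau}$ and a regret of order $\sqrt{\tau dT}$.
- A single coordinate with $\tau=T$ and $\lambda=T^{-\alpha}/2$ gives $\psi_n\le n^{-\alpha}$ and a regret of order $T^{1-\alpha}$, the rate found by Zadorozhnyi et al. (2019). The choice $\tau=1$ gives $\sqrt T$.

With exponentially many arms and $\sigma=\mathcal O(1)$, Theorem 4.1 matches the classic $d\sqrt T$ lower bound (Dani et al., 2008).

Under martingale noise, any finite class $F$ of mean-reward functions can be learned with regret $\mathcal O(\sqrt{KT\ln|F|})$ (Foster and Rakhlin, 2020). Theorem 4.3 has no such extension.

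**Proposition 5.2.** *Let $K=2$ and let $T$ be a power of $2$. There are a class of $2T$ mean-reward functions and a centered noise, pairwise independent across rounds, with the following property. Rewards lie in $[-1,1]$, and every strategy suffers an expected pseudo-regret of at least $T/8$ for some function of the class.*

## 6. Limitations and Future Work

The dependence on $T$ and on the strength of the correlations is settled up to logarithmic factors. The dependence on the dimension is only partly settled. When both $K$ and $\sigma$ are large, Theorem 4.1 may be off by a factor of up to $\sqrt m$. We also do not know whether the additional $\sqrt d$ of Theorem 4.3 is necessary. High-probability bounds under Assumption 2.2, gap-dependent bounds, and contexts that react to the learner's actions are not covered.

## Appendix A. Tools Common to Both Regret Bounds

Throughout, $\theta^\star$ and the features are constants, and Assumption 2.1 is in force. We drop the layer index $j$ when a single layer is involved.

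### A.1. The Ideal World

We realize $a_t$ as a function of $\pi_t^{j_t}$ and of an independent uniform variable $U_t$. Let $\omega=\bigl(\eta,(j_t,U_t)_{t\le T}\bigr)$, which gathers all the randomness except the blur. Define the shifts, the innovations, and the leak of layer $j$ by
$$h_t^j=\frac1{v_j}(G_t^j)^{-1/2}\sum_{s\in I_t}\bigl(y_s^j-V_s^j\theta^\star\bigr),\qquad e_t^j=h_t^j+g_t^j,\qquad Y^j=\sum_{t=1}^T\|h_t^j\|^2 .$$
With this notation,
$$Z_t^j=\sum_{s\in I_t}V_s^j\theta^\star+v_j(G_t^j)^{1/2}e_t^j .\tag{2}$$
Each $\|h_t^j\|$ is at most a constant times $1+r_{\max}$, so that $Y^j$ is integrable.

**Lemma A.1.** *For all $j\in[L]$ and $t\in[T]$:*

1. *$A_t^j$, $\pi_t^j$, $G_t^j$ and $\varepsilon_t^j$ are deterministic functions of $(e_s^i)_{i>j,\,s<t}$;*
2. *$h_t^j$ is a deterministic function of $\omega$ and $(e_s^i)_{i>j,\,s<t}$;*
3. *$\pi_t^j$ is a deterministic function of $\omega$ and $(g_s^i)_{i>j,\,s<t}$.*

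*Proof.* We prove the first claim by downward induction on $j$. It holds for $j=L$, as $A_t^L=[K]$. If it holds for $j$, then by (2), $\hat\theta_t^j$ is a function of $(e_s^i)_{i\ge j,\,s<t}$. So is $A_t^{j-1}$, and the claim follows for $j-1$.

The second claim holds because $y_s^j$ is a function of $\omega$ and $\pi_s^j$. The third follows from the first two and from $e^i=h^i+g^i$, again by downward induction. ∎

All quantities are thus functions of $(\omega,e)$, whose actual law we denote by $\mathbb P$. Under $\mathbb P$, given $\omega$ and the innovations of earlier rounds, the $e_t^j$ are independent with laws $\mathcal N(h_t^j,\mathrm{Id})$. Let $\mathbb Q$ be the law under which $\omega$ keeps its distribution, while the $e_t^j$ are i.i.d. standard Gaussian vectors independent of $\omega$. Unmarked expectations are taken under $\mathbb P$.

Fix $k\in[L]$ and let $\mathcal G_k=\sigma\bigl(\omega,(e_t^j)_{j\ge k,\,t\le T}\bigr)$. By Lemma A.1, the layers $j\ge k$ evolve without reference to the other ones. Multiplying conditional Gaussian densities, we get
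$$\frac{d\mathbb P}{d\mathbb Q}\bigg|_{\mathcal G_k}=\exp\Biggl(\sum_{t=1}^T\sum_{j\ge k}\Bigl(\langle h_t^j,e_t^j\rangle-\tfrac12\|h_t^j\|^2\Bigr)\Biggr).\tag{3}$$
If $\mathcal G_k$ is restricted to $\omega$ and the innovations of the first $t$ rounds, the same formula holds with the sum stopped at $t$.

### A.2. Bounds on the Stage Errors

**Lemma A.2.** *In each layer, $\sum_{t\le T}N_t^2\le\Gamma$, and $\sum_{t>s}G_t^{-1}V_tG_t^{-1}\preceq G_s^{-1}$ for all $s$.*

*Proof.* Let $X=G_t^{-1/2}V_tG_t^{-1/2}\succeq0$, so that $\mathrm{Id}-X=G_t^{-1/2}G_{t-1}G_t^{-1/2}\succ0$. Then
$$N_t^2=\operatorname{tr}X\le-\ln\det(\mathrm{Id}-X)=\ln\det G_t-\ln\det G_{t-1}.$$
Since $\operatorname{tr}G_T\le d+T$, we have $\ln\det G_T\le\Gamma$, which gives the first bound. Next, $(\mathrm{Id}-X)^{-1}\succeq\mathrm{Id}+X$ yields $G_{t-1}^{-1}-G_t^{-1}\succeq G_t^{-1}V_tG_t^{-1}$. Summing over $t>s$ gives the second bound. ∎

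Let $\mathcal H_t=\sigma\bigl(\eta,(j_s,U_s,(e_s^j)_j)_{s\le t}\bigr)$, which contains the whole noise array. The designs of round $t$ are $\mathcal H_{t-1}$-measurable. Under both $\mathbb P$ and $\mathbb Q$, the pair $(j_t,U_t)$ is independent of $\mathcal H_{t-1}$. We split
$$y_t-V_t\theta^\star=\xi_t+\zeta_t,\qquad\text{where}\quad \xi_t=\sum_a\pi_t(a)\,\varphi_t(a)\,\eta_t(a).$$
Then $\zeta_t=y_t-\mathbb E[y_t\mid\mathcal H_{t-1}]$ under both laws. Define
$$W^j=\sum_{s=1}^T\Bigl\|\sum_{t\in I_s}\xi_t^j\Bigr\|^2_{(G_s^j)^{-1}},\qquad S^j=\sum_{s=1}^T\Bigl\|\sum_{t\in I_s}\zeta_t^j\Bigr\|^2_{(G_s^j)^{-1}} .$$
The first quantity is due to the dependent noise and the second to the learner's own sampling. They satisfy
$$v_j^2\,Y^j\le2W^j+2S^j .\tag{4}$$

**Lemma A.3.** *Under both $\mathbb P$ and $\mathbb Q$, the expectation of $S^j$ is at most $2^jL\Gamma$.*

*Proof.* Fix a stage $I_s$ and let $P_t=\sum_{u\in I_s,\,u\le t}\zeta_u$. For $t\in I_s$, since $G_t\succeq G_{t-1}$,
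$$\|P_t\|^2_{G_t^{-1}}\le\|P_{t-1}\|^2_{G_{t-1}^{-1}}+2P_{t-1}^\top G_t^{-1}\zeta_t+\|\zeta_t\|^2_{G_t^{-1}} .$$
Given $\mathcal H_{t-1}$, the middle term is centered. The conditional expectation of the last term is at most
$$\mathbb E\bigl[\|y_t\|^2_{G_t^{-1}}\bigm|\mathcal H_{t-1}\bigr]=2^j\sum_a\pi_t(a)\,r_t(a)^2\,\|\varphi_t(a)\|^2_{G_t^{-1}}\le2^j\,r_{\max}^2\,N_t^2 .$$
We sum over $t\in I_s$ and then over $s$. Each round is counted at most $L$ times, so the expectation of $S^j$ is at most $2^jL\,\mathbb E\bigl[r_{\max}^2\sum_tN_t^2\bigr]\le2^jL\Gamma$. ∎

**Lemma A.4.** *Under Assumption 2.3, $\mathbb E_{\mathbb Q}[W^j]\le\sigma^2L\Gamma$. Under Assumption 2.2,*
$$\mathbb E_{\mathbb Q}\Bigl[\exp\bigl(W^j/(4\sigma^2L)\bigr)\Bigr]\le e^{L\Gamma/2}.$$

*Proof.* We work under $\mathbb Q$ and condition on all the innovations. By Lemma A.1, the designs are then deterministic, while $\eta$ keeps its law.

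*Step 1: Linear forms.* Fix $c_1,\dots,c_T\in\mathbb R^d$. Then $\sum_tc_t^\top\xi_t=\sum_{t,a}w_t(a)\eta_t(a)$ with $w_t(a)=\pi_t(a)\,c_t^\top\varphi_t(a)$. By the Cauchy–Schwarz inequality, $\|w_t\|_1^2\le c_t^\top V_tc_t$.

Each $w_t$ is a convex combination of the basis vectors of $\mathbb R^K$ multiplied by $\pm\|w_t\|_1$. Hence $\sum_tc_t^\top\xi_t$ is a convex combination, with deterministic coefficients, of sums $\sum_t\pm\|w_t\|_1\,\eta_t(b_t)$. By convexity, the two assumptions respectively give
$$\mathbb E\Bigl[\Bigl(\sum_tc_t^\top\xi_t\Bigr)^2\Bigr]\le\sigma^2\sum_tc_t^\top V_tc_t,\qquad \mathbb E\Bigl[e^{\sum_tc_t^\top\xi_t}\Bigr]\le\exp\Bigl(\frac{\sigma^2}2\sum_tc_t^\top V_tc_t\Bigr).\tag{5}$$

*Step 2: Second moment.* Let
$$X_s=G_s^{-1/2}\sum_{t\in I_s}\xi_t,\qquad M_s=G_s^{-1/2}\Bigl(\sum_{t\in I_s}V_t\Bigr)G_s^{-1/2},$$
so that $W=\sum_s\|X_s\|^2$ and $0\preceq M_s\preceq\mathrm{Id}$. As $G_s\succeq G_t$ for $t\in I_s$, we have $\sum_s\operatorname{tr}M_s\le\sum_s\sum_{t\in I_s}N_t^2\le L\Gamma$. Applying (5) to each coordinate of $X_s$ gives $\mathbb E\|X_s\|^2\le\sigma^2\operatorname{tr}M_s$. This proves the first claim.

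*Step 3: Exponential moment.* Stack the $X_s$ into $X\in\mathbb R^{dT}$, and let $M$ be block-diagonal with blocks $M_s$. For $u=(u_s)_s\in\mathbb R^{dT}$, we have $\langle u,X\rangle=\sum_tc_t^\top\xi_t$ with $c_t=\sum_{s:\,t\in I_s}G_s^{-1/2}u_s$. This sum has at most $L$ terms, so that $\sum_tc_t^\top V_tc_t\le L\,u^\top Mu$.

Following Hsu et al. (2012), introduce an independent standard Gaussian vector $z\in\mathbb R^{dT}$. By (5),
$$\mathbb E\bigl[e^{\|X\|^2/(4\sigma^2L)}\bigr]=\mathbb E\bigl[e^{\langle z,X\rangle/\sqrt{2\sigma^2L}}\bigr]\le\mathbb E\bigl[e^{z^\top Mz/4}\bigr]=\det(\mathrm{Id}-M/2)^{-1/2}\le e^{\operatorname{tr}M/2},$$
where we used $-\ln(1-x/2)\le x$ on $[0,1]$. ∎

### A.3. From Leaks to Regret

Define the amount by which the estimation error exceeds the tolerance:
$$x_t^j=\Bigl(\max_{a\in A_t^j}\bigl|\varphi_t(a)^\top(\hat\theta_t^j-\theta^\star)\bigr|-\varepsilon_t^j\Bigr)_+ .$$

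**Lemma A.5.** *There is an event $\mathcal E$, with $\mathbb P(\mathcal E)\ge1-1/T$, on which every layer $j$ satisfies:*

1. *if $Y^j\le1$, then $x_t^j=0$ for all $t$;*
2. *in all cases, $\sum_tx_t^j\le v_jY^j\sqrt{mT/\Gamma}\,/\,20$.*

*Proof.* The stages indexed by $\mathcal D(t-1)$ partition $[t-1]$. Therefore, (2) gives
$$V_t^{1/2}(\hat\theta_t-\theta^\star)=-V_t^{1/2}G_t^{-1}(\mathrm{Id}+V_t)\theta^\star+v\,\bar g_t+v\,\bar h_t,$$
where $\bar g_t=\sum_{s\in\mathcal D(t-1)}V_t^{1/2}G_t^{-1}G_s^{1/2}g_s$, and $\bar h_t$ is defined likewise from the $h_s$.

For $0\le s\le t$, the matrix $V_t^{1/2}G_t^{-1}G_s^{1/2}$ has Frobenius norm at most $N_t$, since $G_s\preceq G_t$. Taking $s=0$ shows that the first term has norm at most $2N_t\le vLN_t$.

*The blur.* By Lemma A.1(3), the designs of layer $j$ are independent of the $g_s^j$. Given these designs, $\bar g_t$ is a centered Gaussian vector whose covariance has trace at most $LN_t^2$. By Gaussian concentration, with probability at least $1-T^{-3}$,
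$$\|\bar g_t\|\le\sqrt L\,N_t\bigl(1+\sqrt{6\ln T}\bigr)\le3LN_t .$$
Let $\mathcal E$ be the event that this holds for all $LT\le T^2$ pairs $(j,t)$. On $\mathcal E$, inequality (1) bounds the estimation error over $A_t$ by $\sqrt m\,v\,(4LN_t+\|\bar h_t\|)$. Thus
$$x_t\le\sqrt m\,v\,\bigl(\|\bar h_t\|-LN_t-5L\sqrt{\Gamma/T}\bigr)_+ .\tag{6}$$

*The shifts.* First, $\|\bar h_t\|\le N_t\sum_{s\in\mathcal D(t-1)}\|h_s\|\le N_t\sqrt{LY}$, which proves the first claim. Second, by the Cauchy–Schwarz inequality and Lemma A.2,
$$\sum_t\|\bar h_t\|^2\le L\sum_sh_s^\top G_s^{1/2}\Bigl(\sum_{t>s}G_t^{-1}V_tG_t^{-1}\Bigr)G_s^{1/2}h_s\le LY .$$
The second claim follows from (6) and from $(p-q)_+\le p^2/(4q)$, applied with $p=\|\bar h_t\|$ and $q=5L\sqrt{\Gamma/T}$. ∎

**Lemma A.6.** *Let $C=10L\beta\sqrt{m\Gamma T}$. For every random index $\kappa\in\{1,\dots,L+1\}$,*
$$\mathbb E[R_T]\le11LC+4C\,\mathbb E[2^\kappa]+2\,\mathbb E\Bigl[\mathbf 1_{\mathcal E}\sum_{j=\kappa}^L\sum_{t=1}^Tx_t^j\Bigr].$$

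*Proof.* Fix $t$. Write $\mu(a)=\varphi_t(a)^\top\theta^\star$, and let $a^\circ$ achieve $\mu^j=\max_{A_t^j}\mu$. All estimates of layer $j$ on $A_t^j$ are accurate up to $\varepsilon_t^j+x_t^j$. This has two consequences.

First, every $a\in A_t^{j-1}$ satisfies $\mu(a)\ge\mu^j-4\varepsilon_t^j-2x_t^j$.

Second, $\mu^{j-1}\ge\mu^j-2x_t^j$. This is clear if $a^\circ$ is kept. Otherwise, the empirically best arm, which is kept, has an estimate exceeding that of $a^\circ$ by more than $2\varepsilon_t^j$. Its mean is then at least $\mu^j-2x_t^j$.

Chaining these inequalities, we get for all $k\in[L]$ and $a\in A_t^{k-1}$,
$$\max_{b\in[K]}\mu(b)-\mu(a)\le4\varepsilon_t^k+2\sum_{j=k}^Lx_t^j .$$
This also holds for $k=L+1$ with the convention $\varepsilon_t^{L+1}=1/2$. The active sets are nested, so we may apply it to $a_t$ with $k=\max\{j_t+1,\kappa\}$. We obtain
$$R_T\le4\sum_t\varepsilon_t^{j_t+1}+4\sum_t\varepsilon_t^\kappa+2\sum_{j=\kappa}^L\sum_tx_t^j .$$

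By Lemma A.2 and the Cauchy–Schwarz inequality, $\sum_t\varepsilon_t^j\le2^jC$ for all $j\in[L]$; this also holds for $j=L+1$. The second term is therefore at most $4C\,2^\kappa$. Since $j_t$ is independent of the tolerances of round $t$, the first term has expectation at most $4C\sum_{j=0}^L\mathbb P(j_1=j)\,2^{j+1}\le4C(2L+1)\le10LC$. Finally, $R_T\le2T$, so the complement of $\mathcal E$ contributes at most $2\le LC$. ∎

## Appendix B. Proof of Theorem 4.1

If $\sigma>2^L$, the bound follows from $R_T\le2T$. Otherwise, let $k$ be the smallest positive integer with $2^k\ge\sigma$. Then $k\le L$ and $2^k\le2\sigma$.

*Step 1: A self-bounding inequality.* Let $\mathcal K$ be the Kullback–Leibler divergence of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal G_k$. Under $\mathbb P$, each $\langle h_t^j,g_t^j\rangle$ is centered. By (3),
$$\mathcal K=\frac12\sum_{j\ge k}\mathbb E[Y^j]<\infty .$$
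For $j\ge k$, the variable $W^j$ is $\mathcal G_k$-measurable. The Donsker–Varadhan inequality $\mathbb E[f]\le\mathcal K+\ln\mathbb E_{\mathbb Q}[e^f]$ and Lemma A.4 give
$$\mathbb E[W^j]\le4\sigma^2L\,(\mathcal K+L\Gamma/2).\tag{7}$$
We combine (4), (7) and Lemma A.3. As $v_j^2=16L\,4^j$ and $\sum_{j\ge k}\sigma^24^{-j}\le4/3$,
$$\mathcal K\le\sum_{j\ge k}\frac{4\sigma^2L(\mathcal K+L\Gamma/2)+2^jL\Gamma}{16L\,4^j}\le\frac{\mathcal K+L\Gamma/2}3+\frac\Gamma{16}.$$
Hence $\mathcal K\le L\Gamma/2$. Substituting this into (7) and (4) yields, for all $j\ge k$,
$$v_j^2\,\mathbb E[Y^j]\le8\sigma^2L^2\Gamma+2^{j+1}L\Gamma .$$

*Step 2: Conclusion.* By Lemma A.5(2),
$$\mathbb E\Bigl[\mathbf 1_{\mathcal E}\sum_{j=k}^L\sum_tx_t^j\Bigr]\le\frac{\sqrt{m\Gamma T}}{20\beta}\sum_{j=k}^L\bigl(8\sigma^2L^22^{-j}+2L\bigr)\le\frac{\sigma L^2\sqrt{m\Gamma T}}\beta=\frac{\sigma C}{160}.$$
Lemma A.6 with $\kappa=k$ then gives $\mathbb E[R_T]\le11LC+8\sigma C+\sigma C/80\le11(\sigma+L)\,C$, where $C=40L^{3/2}\sqrt{m\Gamma T}$. ∎

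## Appendix C. Proof of Theorem 4.3

For $k\in[L]$, let
$$\mathcal B_k=\Bigl\{\sum_{j\ge k}Y^j>1/L\Bigr\},\qquad q_k=\sigma^24^{-k}+2^{-k}.$$

*Step 1: In the ideal world.* By (4) and Lemmas A.3 and A.4, $\mathbb E_{\mathbb Q}[Y^j]\le2L\Gamma(\sigma^2+2^j)/v_j^2$, where $v_j^2=4L^2\Gamma\,4^j$. Markov's inequality gives
$$\mathbb Q(\mathcal B_k)\le\frac12\sum_{j\ge k}\bigl(\sigma^24^{-j}+2^{-j}\bigr)\le q_k .$$

*Step 2: Change of measure.* We use a stopping argument similar to the Rényi filters of Feldman and Zrnic (2021). Let $h_t$ and $e_t$ now denote the concatenations of the $h_t^j$ and of the $e_t^j$ over $j\ge k$. Let $\nu$ be the first round $t$ at which $\sum_{s\le t}\|h_s\|^2>1/L$, with $\nu=\infty$ if there is none. Then $\mathcal B_k=\{\nu\le T\}$.

By Lemma A.1(2), both the event $\{\nu=t\}$ and the vector $h_t'=h_t\mathbf 1_{\{t<\nu\}}$ are determined by $\omega$ and $e_1,\dots,e_{t-1}$. Moreover, $\sum_t\|h_t'\|^2\le1/L$. For $p>0$, set
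$$\Lambda_p=\exp\Bigl(\sum_t\bigl(p\langle h_t',e_t\rangle-p^2\|h_t'\|^2/2\bigr)\Bigr).$$
Successive conditionings show that $\mathbb E_{\mathbb Q}[\Lambda_p]=1$.

On $\{\nu=t\}$, the variable $\Lambda_1$ equals the density (3) stopped at round $t-1$. Summing over $t$ gives $\mathbb P(\mathcal B_k)=\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal B_k}\Lambda_1]$. In addition,
$$\Lambda_1^L=\Lambda_L\exp\Bigl(\frac{L^2-L}2\sum_t\|h_t'\|^2\Bigr)\le e^{L/2}\Lambda_L .$$
By Hölder's inequality, and since $q_k\ge2^{-L}$,
$$\mathbb P(\mathcal B_k)\le\sqrt e\;\mathbb Q(\mathcal B_k)^{1-1/L}\le\sqrt e\;q_k^{1-1/L}\le4q_k .$$

*Step 3: Conclusion.* Let $\kappa$ be the smallest $k\in\{1,\dots,L+1\}$ such that $\sum_{j=k}^LY^j\le1/L$. Then $\{\kappa>k\}=\mathcal B_k$, and
$$\mathbb E[2^\kappa]=2+\sum_{k=1}^L2^k\,\mathbb P(\mathcal B_k)\le2+4L+\sum_{k\ge1}\min\bigl\{2^k,\,4\sigma^22^{-k}\bigr\}\le5L+8\sigma .$$
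For the last inequality, we split the sum according to whether $2^k\le2\sigma$; each part is at most $4\sigma$.

On $\mathcal E$, Lemma A.5(1) gives $x_t^j=0$ for all $j\ge\kappa$ and all $t$. Lemma A.6 then yields $\mathbb E[R_T]\le31LC+32\sigma C\le32(\sigma+L)\,C$, where $C=20L^2\Gamma\sqrt{mT}$. ∎

## Appendix D. Proof of Lemma 2.5

The argument is a dyadic martingale decomposition, in the spirit of Peligrad et al. (2007). Recall that, by Hölder's inequality, a sum of $s_i$-sub-Gaussian variables is $(\sum_is_i)$-sub-Gaussian, whatever their dependence.

Fix $(b_t)$ and $c$, and let $X_t=\eta_t(b_t)$. Since $2^L>T$ and $X_t$ is centered, $X_t=\sum_{i=0}^LX_t^{(i)}$, where
$$X_t^{(0)}=X_t-\mathbb E[X_t\mid\mathcal F_{t-1}],\qquad X_t^{(i)}=\mathbb E[X_t\mid\mathcal F_{t-2^{i-1}}]-\mathbb E[X_t\mid\mathcal F_{t-2^i}]\quad(i\ge1).$$
The martingale sum $\sum_tc_tX_t^{(0)}$ is $\|c\|$-sub-Gaussian.

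Let $i\ge1$. The variable $X_t^{(i)}$ is $\mathcal F_t$-measurable. Given $\mathcal F_{t-2^i}$, it is centered and lies in an interval of length $2\psi_{2^{i-1}}$. For each residue class $\rho$ modulo $2^i$, Hoeffding's lemma thus shows that $\sum_{t\in\rho}c_tX_t^{(i)}$ is sub-Gaussian with parameter $\psi_{2^{i-1}}(\sum_{t\in\rho}c_t^2)^{1/2}$. By the Cauchy–Schwarz inequality, these $2^i$ parameters add up to at most $2^{i/2}\psi_{2^{i-1}}\|c\|$. Summing over $i$ concludes the proof. ∎

## Appendix E. Proofs of the Lower Bounds

### E.1. Proof of Theorem 5.1

We combine the classic splitting into $d$ independent problems (Chu et al., 2011) with noise that is constant on blocks. Let $q=\lfloor T/(d\tau)\rfloor\ge d$ and $\Delta=1/(4\sqrt q)$. Assign to each coordinate $i\in[d]$ its own $q$ blocks of $\tau$ consecutive rounds. In any remaining rounds, all features and rewards are null.

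For $s\in\{-1,1\}^d$, let $\theta^\star=\lambda\Delta s$, whose norm is at most $1$. Arm 2 always has a null feature and a null reward. In a block of coordinate $i$, the feature of arm 1 is the $i$-th basis vector. Its reward equals $\lambda B$ throughout the block, where $B\in\{-1,1\}$ has mean $s_i\Delta$ and is drawn independently for each block.

The variable $B-s_i\Delta$ is $1$-sub-Gaussian, and $(\sum c_t)^2\le\tau\sum c_t^2$ over a block. Hence Assumptions 2.2 and 2.3 hold with $\sigma=\sqrt\tau$. Assumption 2.4 holds with the stated $\psi_n$, because the noise is bounded by $2\lambda$ and rounds at distance at least $\tau$ lie in different blocks.

Draw $s$ uniformly. The laws of the whole reward array for two values of $s$ differing only in $s_i$ have a Kullback–Leibler divergence of
$$q\,\Delta\ln\frac{1+\Delta}{1-\Delta}\le4q\Delta^2=\frac14 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. In each of the $dq\tau$ assigned rounds, the learner therefore pulls the wrong arm with probability at least $1/4$, at a cost of $\lambda\Delta$. Since $q\ge T/(2d\tau)$, the regret averaged over $s$ is at least
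$$\frac{dq\tau\lambda\Delta}4=\frac{\lambda d\tau\sqrt q}{16}\ge\frac{\lambda\sqrt{\tau dT}}{23}.\qquad∎$$

### E.2. Proof of Proposition 5.2

Let $\mathcal W\subseteq\{-1,1\}^T$ consist of the rows of a Hadamard matrix of order $T$ and of their opposites. The coordinates of a uniform element of $\mathcal W$ are centered and uncorrelated signs, and hence are pairwise independent.

The function indexed by $w\in\mathcal W$ gives arm 1 the mean $w_t/2$ at round $t$. The noise of this arm is $w_t'/2$, where $w'$ is uniform on $\mathcal W$. Arm 2 has a null mean and a null noise.

Draw $w$ uniformly and independently of $w'$. The rewards depend only on $w+w'$, and the pair $(w,w')$ is exchangeable. Therefore, given all the rewards, $w_t$ is a uniform sign on the event $\{w_t+w_t'=0\}$, which has probability $1/2$. At each round, the learner thus pulls the wrong arm with probability at least $1/4$, at a cost of $1/2$. The regret averaged over $w$ is at least $T/8$. ∎
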